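\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\he}{\hat\eta}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{\bf GBM-based Descent-Ascent for Constrained Learning:\\
A Sharp Convergence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest way to train a gradient boosting machine (GBM) under constraints is to update the Lagrange multipliers once after every tree. This loop underlies FairGBM, and Lin and Deng (2023) pointed out that it has no convergence guarantee. We determine when it converges. Suppose the Lagrangian is smooth and strongly convex in the scores, and the shrinkage is $\eta$. Suppose the weak learner explains a fraction $\theta$ of the residual and comes within a factor $1-\delta$ of the best fit. For fixed conditioning, the largest safe multiplier step has order $\theta\eta/(\eta+\delta)$. Below this threshold the last iterate converges, and above it there are periodic orbits. For exact learners, such as decision stumps, we also obtain step sizes and rates that do not depend on $\theta$ or on the sample size. They apply to regularized multi-class Neyman-Pearson classification. In contrast, depth-two trees grown from the top down diverge exponentially on a least-squares problem with parity constraints, at step sizes for which optimal trees converge. For nonconvex Lagrangians, the loop can fail at all small step sizes, even with an exact learner.
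\end{abstract}

\section{Introduction}
Many learning tasks ask for a small loss subject to bounds on other losses. Neyman-Pearson classification (NPC) bounds the loss on selected classes, and fair learning bounds the differences between groups. On tabular data the preferred model is often a GBM \citep{friedman}, as implemented in XGBoost \citep{xgb} and LightGBM \citep{lgbm}. Lagrange multipliers have been combined with it in two ways.

\textbf{Double-loop methods.} The first way solves a complete learning problem between two multiplier updates. Examples are the reduction of \citet{agarwal} and the Bregman proximal method of \citet{lindeng}. For a strongly convex objective, the latter reaches accuracy $\varepsilon$ with $\cO(\varepsilon^{-1/2})$ accurate calls to a GBM solver.

\textbf{Single-loop methods.} The second way fits one tree to the gradient of the Lagrangian, takes one ascent step in the multipliers, and repeats. It costs about as much as ordinary boosting and is the basis of FairGBM \citep{fairgbm}. \citet[Section~1]{lindeng} note that its convergence is unproved and leave the matter open.

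The theory of gradient descent-ascent does not settle this question. A fitted tree is a discontinuous function of the gradient and may be almost orthogonal to it. Arguments that use only the descent of the primal step, like that of \citet{hongluo}, need a multiplier step $\sigma=\cO(\eta\theta)$. Here $\eta$ is the shrinkage and $\theta$ is the worst-case edge of the weak learner. Since $\theta$ can be extremely small, this condition nearly freezes the multipliers. We show that whether it is needed depends on how the trees are grown.

\textbf{Contributions.} We call the single loop boosted descent-ascent (BDA). Our results are as follows.

1. We find its convergence threshold. If the learner attains a fraction $1-\delta$ of the best gain, BDA converges for $\sigma\lesssim\theta\eta/(\eta+\delta)$ (Theorem~\ref{thm:main}). This bound is sharp simultaneously in $\theta$, $\eta$ and $\delta$ (Theorem~\ref{thm:sharp}). For exact learners it does not restrict the ratio $\sigma/\eta$.

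2. For exact learners we remove the dependence on the edge. Stationarity needs only bounded multipliers (Theorem~\ref{thm:free}). If single trees can change the constraint values, constant steps give polynomial and linear rates of convergence to the optimum (Theorem~\ref{thm:rate}). We verify this condition for NPC (Corollary~\ref{cor:npc}).

3. We show that failure occurs for the standard tree learner: depth-two CART diverges exponentially under parity constraints (Theorem~\ref{thm:cart}). We also show that the known guarantees of descent-ascent for nonconvex-concave problems do not extend to boosting (Theorem~\ref{thm:nonconvex}).

Our positive results assume strong convexity in the scores, least-squares trees, and the same differentiable constraints in both steps. The FairGBM software uses Hessian-weighted trees and feeds the true error rates to the multipliers. We do not analyze those two features, and we report no experiments.

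\section{Background and preliminaries}
We identify a model with its vector $x$ of scores on the $n$ training points, and use the inner product $\ip{x}{x'}=\frac1n\sum_ix_i^\top x_i'$. The projection onto a closed convex set $S$ is $\Pi_S$. The letters $c$ and $C$ denote positive absolute constants.

The weak models form a finite family $\cS$ of subspaces, with span $\cX$. A tree structure gives the subspace of scores that are constant on its leaves, and a single base function gives a line. The least-squares fit of a residual $r$ in $S$ is $\Pi_Sr$, and its \emph{gain} is $\norm{\Pi_Sr}^2$. Put
\[
\norm r_*=\max_{S\in\cS}\norm{\Pi_Sr},\qquad
\norm x_{\cS}=\min\Big\{\sum_S\norm{u_S}:\ x=\sum_Su_S,\ u_S\in S\Big\}.
\]
Thus $\norm x_\cS$ is the $\ell_1$ weight of an ensemble, $\norm r_*\le\norm r$, and $\ip rx\le\norm r_*\norm x_\cS$.

\begin{defn}[Edge and defect]
Given $r$, a weak learner selects $S\in\cS$ and returns $w=\Pi_Sr$. It has \emph{edge} $\theta\in(0,1]$ and \emph{defect} $\delta\in[0,1]$ if always
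\[
\norm w^2\ge\theta\norm{\Pi_\cX r}^2,\qquad\norm w^2\ge(1-\delta)\norm r_*^2 .
\]
It is \emph{exact} if $\delta=0$.
\end{defn}

Stumps found by exhaustive search are exact. Every exact learner has a positive edge, because $\norm\cdot_*$ is a norm on $\cX$. This edge corresponds to the squared minimal cosine angle of \citet{lumaz}.

Let the objective $f$ and the constraints $g=(g_1,\dots,g_m)$ be continuously differentiable, and let $\cY\subseteq\mathbb R^m$ be closed and convex. We study
\begin{equation}\label{eq:prob}
\min_{x\in\cX}\Phi(x),\qquad\Phi(x)=\sup_{y\in\cY}\cL(x,y),\qquad\cL(x,y)=f(x)+\ip y{g(x)} .
\end{equation}
The choices $\cY=\mathbb R^m_+$ and $\cY=\mathbb R^m$ impose $g\le0$ and $g=0$. A bounded $\cY$ caps the multipliers.

\begin{asm}\label{asm}
For each $y\in\cY$, the function $\cL(\cdot,y)$ is $\mu$-strongly convex with $\mu>0$ and has an $L$-Lipschitz gradient. The map $g$ is $G$-Lipschitz. There is a saddle point $(x^*,y^*)\in\cX\times\cY$, with value $\cL^*$.
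\end{asm}

Half the squared distance between scores is the Bregman distance that \citet{lindeng} use for GBMs, up to normalization. Our conditions therefore match their relative notions of convexity, smoothness and continuity. The $g_j$ need not be convex. The point $x^*$ is unique, and a saddle point exists whenever $\cY$ is bounded.

\section{The Boosted Descent-Ascent Method}
Algorithm~\ref{alg} states the method. Each round appends one weak model and leaves the earlier ones unchanged. Assumption~\ref{asm} holds throughout this section. All proofs are in the appendix.

\begin{algorithm}[ht]
\caption{Boosted descent-ascent (BDA)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\cX$, $y_{-1}\in\cY$, shrinkage $\eta>0$, multiplier step $\sigma>0$
\FOR{$k=0,1,\dots$}
\STATE $y_k\leftarrow\Pi_\cY(y_{k-1}+\sigma g(x_k))$
\STATE Call the weak learner on $r_k=\nabla_x\cL(x_k,y_k)$ to obtain $w_k$
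\STATE $x_{k+1}\leftarrow x_k-\eta w_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Why does exactness matter?}
The following heuristic guides the proofs. An exact learner returns a subgradient $w$ of $\frac12\norm r_*^2$. Along the flow $\dot x=-\eta w$, $\dot y=\sigma g$, the energy $\frac\eta2\norm r_*^2+\frac\sigma2\norm g^2$ formally has derivative $-\eta^2\ip w{\nabla^2_x\cL\,w}\le0$, whatever the ratio of the steps. An inexact learner can instead add energy in every oscillation. In discrete time even an exact tree can raise this energy at first order, since $\norm\cdot_*$ is nonsmooth. We therefore compare each residual with a whole window of later trees and sum over all windows.

We write $\cL_k=\cL(x_k,y_k)$ and use the following optimality measure.
\begin{defn}[Stationarity residual]
Let $U_k=\eta\norm{w_k}^2+\sigma\norm{e_k}^2$, where $e_k=(y_k-y_{k-1})/\sigma$.
\end{defn}
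The vector $g(x_k)-e_k$ is normal to $\cY$ at $y_k$. Hence $U_k=0$ implies that $(x_k,y_k)$ is a saddle point.

\begin{thm}\label{thm:main}
Suppose the learner has edge $\theta$ and defect $\delta$, and
\begin{equation}\label{eq:threshold}
\eta\le\frac1L,\qquad\sigma\le\frac{\mu^2}{72G^2}\cdot\frac{\theta\eta}{L\eta+\delta}.
\end{equation}
Then $(x_k,y_k)$ converges to a saddle point from every initial point, and
\[
\sum_{k\ge0}\eta\norm{w_k}^2\le\frac{45U_0}{\mu\theta\eta},\qquad
\sum_{k\ge0}\norm{x_k-x^*}^2\le\frac{\norm{y_{-1}-y^*}^2}{\sigma\mu}+\frac{45U_0}{\mu^3\theta^2\eta^2}.
\]
\end{thm}

For $\delta=1$ this is the familiar condition $\sigma=\cO(\eta\theta)$. For $\delta=0$ the bound on $\sigma$ does not involve $\eta$. The next two theorems also remove $\theta$. They use the normalized steps
\[
\he=L\eta,\qquad\hs=\sigma G^2/\mu .
\]

\begin{thm}\label{thm:free}
Suppose the learner is exact, $\cY$ has diameter $R<\infty$, $\he\le1/256$ and $\hs\le1/4$. Then, for all $K\ge1$,
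\[
\sum_{k<K}U_k\le3(\cL_0-\cL_K)+C\Big(\frac{U_0}{\hs}+\frac{R^2G^2}\mu\big(\log(2K)+\he\hs K\big)\Big).
\]
In particular, for $\he=\hs=K^{-1/2}$ the average of $\norm{r_k}_*^2+\norm{e_k}^2$ over $k<K$ is $\cO(K^{-1/2}\log K)$, uniformly in the family $\cS$.
\end{thm}

\begin{defn}[Visible constraints]
Let $0<\kappa\le G$. The constraints are \emph{$\kappa$-visible} at $x$ if $\norm{\sum_jv_j\nabla g_j(x)}_*\ge\kappa\norm v$ for all $v\in\cY-\cY$.
\end{defn}

The edge concerns every direction in $\cX$, whereas visibility concerns only the $m$ constraint gradients. For NPC, trees with a single leaf already provide it.

\begin{thm}\label{thm:rate}
Suppose the learner is exact, $\cY$ has diameter $R<\infty$, the constraints are $\kappa$-visible at every iterate, and $\he,\hs\le c\,(\kappa\mu)^2/(GL)^2$. Put $\Gamma=C/(\he\hs)$ and $T_k=\sum_{j\ge k}U_j$. Then
\[
T_0\le\tfrac32\big(\cL_0-\inf_{\cX\times\cY}\cL\big)+\Gamma U_0,\qquad
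\Phi(x_k)-\Phi(x^*)\le T_k+R\sqrt{U_k/\sigma},
\]
and, for $k\ge1$,
\[
T_k\le\min\Big\{T_0e^{-k/\Lambda},\ \Big(\frac{h^2T_0^3}{4k}\Big)^{1/4}\Big\},
\quad\text{where }\Lambda=\frac1{\mu\theta\eta}+\Gamma,\quad
h=\frac{3\norm{x_0-x^*}_\cS}{2\sqrt\eta}+\Gamma\sqrt{T_0}.
\]
\end{thm}

\begin{rem}
The standard linear rate of unconstrained boosting with shrinkage $\eta$ has time constant $1/(\mu\theta\eta)$; compare \citet{lumaz}. At the same shrinkage, the constraints add a term that is independent of $\theta$. The polynomial rate depends on the weak models only through $\kappa$ and $\norm{x_0-x^*}_\cS$.
\end{rem}

\begin{rem}
For an exact learner, the proofs use only $\ip{r_k}{w_k}=s_k^2$, $\norm{w_k}\le s_k$ and $|\ip{r_j}{w_k}|\le s_js_k$, where $s_k=\norm{r_k}_*$. These relations hold for steepest descent in any norm whose dual satisfies $\norm\cdot_*\le\norm\cdot$. With $s_k$ in place of $\norm{w_k}$, the three theorems thus cover greedy coordinate, scaled sign and spectral descent.
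\end{rem}

\section{The Limits of Boosted Descent-Ascent}
We first show that the threshold \eqref{eq:threshold} has the right order. The weak models in this example are general base functions.

\begin{thm}\label{thm:sharp}
Let $\eta\in(0,1]$, $\delta\in[0,1]$, $\theta\in(0,2^{-9}]$, and
\[
2^{10}\,\frac{\theta\eta}{\eta+\delta}\le\sigma\le1 .
\]
There are a least-squares problem with two linear equality constraints and $\mu=L=G=1$, and a learner with edge $\theta$ and defect $\delta$, for which BDA has a nonconstant periodic orbit.
\end{thm}

These constraints are $\sqrt\theta$-visible, and $\cY$ may be replaced by a disc containing the orbit. So the dependence $\sigma=\cO(\kappa^2)$ in Theorem~\ref{thm:rate} is also necessary.

In practice, trees are grown from the top down. Depth-two CART \citep{cart} gives the root its best split and then gives each child its best split. This can miss the best depth-two tree, and the error is enough to cause divergence.

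\begin{thm}\label{thm:cart}
There are a regression data set with three groups and six binary features, and a constant $C$, with the following property. Minimize the squared loss subject to equal mean scores in the three groups, normalized so that $\mu=L=G=1$. Run BDA with depth-two CART from $x_0=0$, $y_{-1}=0$. Whenever $C\eta\le\sigma\le1$, both $\norm{y_k}$ and $\max_{j\le k}\norm{g(x_j)}$ grow exponentially in $k$, however ties are broken.
\end{thm}

On the same data, Theorem~\ref{thm:main} gives convergence with optimal depth-two trees for all $\eta\le1$ and $\sigma\le\theta/72$, where $\theta$ is their edge. Shrinking both steps by a common factor never repairs CART.

Finally, we drop convexity. With full gradients, suitable step sizes lead descent-ascent to a nearly stationary point of $\Phi$, uniformly over bounded sets of initial points \citep{ljj,bot}. Boosting has no such guarantee.

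\begin{thm}\label{thm:nonconvex}
There is an instance of \eqref{eq:prob} on $\mathbb R^3$, with $f$ and $\nabla f$ Lipschitz, $g$ linear, $\cY$ compact and an exact learner, that has the following properties. The origin is the only stationary point of $\Phi$. For all $\eta,\sigma\in(0,1]$, some initial point with $\norm{x_0}\le2$ gives $\norm{x_k}\ge1/2$ for every $k$.
\end{thm}

\section{BDA for Supervised Learning}
Consider $J$ classes and scores $x_i\in\mathbb R^J$. Let $f$ be the mean cross-entropy plus $\frac\mu2\norm x^2$. The cross-entropy is convex, $\sqrt2$-Lipschitz and $\frac12$-smooth in $x_i$. A weak model consists of one tree per class, so each $S\in\cS$ contains the constant scores. Let $\xi_j(x)$ be the mean loss on class or group $j$, let $\pi_j$ be its share of the data, and put $\underline\pi=\min_j\pi_j>0$.

\paragraph{BDA for NPC.}
Take $g_j=\xi_j-\alpha_j$ for $j\le m$, where $m<J$, and $\cY=[0,R_0]^m$. Assumption~\ref{asm} holds with $L=\mu+(1+R_0/\underline\pi)/2$ and $G^2=2/\underline\pi$. We call $x$ \emph{$\varepsilon$-optimal} if $f(x)-f(x^*)\le\varepsilon$ and $\sum_j[g_j(x)]_+\le\varepsilon$.

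\begin{cor}\label{cor:npc}
Suppose the NPC problem has a Lagrange multiplier in $[0,R_0-1]^m$ and the learner is exact. There is $\tau>0$ such that, for BDA started at zero with $\he=\hs=\tau$ and any $\varepsilon\le1/2$, all iterates after
\[
\cO\Big(\min\big\{\theta^{-1}\log(1/\varepsilon),\ (1+\norm{x^*}_\cS)^2\varepsilon^{-8}\big\}\Big)
\]
rounds are $\varepsilon$-optimal. The iterate that minimizes $U_k$ over $K\le k<2K$ is $\varepsilon$-optimal already for $K=\cO((1+\norm{x^*}_\cS)^2\varepsilon^{-4})$. The step $\tau$ and the hidden constants depend only on $\mu,\underline\pi,J,R_0$ and $\alpha$.
\end{cor}

\paragraph{BDA for fair learning.}
The loss-parity constraints of \citet{lindeng} are $g_{jl}=\xi_j-\xi_l-\alpha_{jl}\le0$ for distinct groups $j,l\le D$. They are nonconvex. The Lagrangian gives each sample in group $j$ the weight $c_j(y)=1+\pi_j^{-1}\sum_l(y_{jl}-y_{lj})$. Take $\cY=\{y\ge0:\ c_j(y)\ge0\text{ for all }j\}$.

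\begin{cor}\label{cor:fair}
Suppose the fairness problem has a KKT point whose multiplier lies in $\cY$. Then Theorem~\ref{thm:main} applies with $L=\mu+1/(2\underline\pi)$ and $G^2=4D/\underline\pi$. Under \eqref{eq:threshold}, the iterates $x_k$ converge to the global solution.
\end{cor}

\section{Conclusion}
For a strongly convex Lagrangian, single-loop constrained boosting is governed by the quantity $\theta\eta/(\eta+\delta)$. Exact trees need no separation of time scales, and for NPC they converge with steps that are independent of the edge. Trees grown from the top down can diverge at the same steps. It remains open to treat Hessian-weighted trees, multipliers driven by the true error rates, and the cross-entropy without regularization. We do not know whether our polynomial rates are optimal.

\appendix
\section{Additional Literature Review}
\paragraph{Primal-dual methods.}
Descent-ascent with full gradients goes back to \citet{ahu}; see \citet{duhu} for linear rates. For partial primal steps, \citet{hongluo} and \citet{gidel} prove convergence with a sufficiently small multiplier step. \citet{chyy} show that cyclic block updates can diverge. \citet{karim} show that sign descent can stall on a nonsmooth function, an effect related to Theorem~\ref{thm:nonconvex}.

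\paragraph{Boosting.}
Recent analyses treat fairness constraints on the sample weights \citep{asiaee} and multicalibration \citep{haim}. Those algorithms differ from the multiplier loop studied here.

\paragraph{Proof techniques.}
The heuristic energy is a non-Euclidean form of the Krasovskii function of \citet{fp}. \citet{hofs} use a similar cancellation for best-response dynamics. Summing subgradient inequalities over time lags is the idea behind the multipliers of \citet{zf}, which \citet{lrp} applied to optimization. The last step in the proof of Theorem~\ref{thm:rate} follows \citet{dt} and \citet{mrs}.

\section{Preliminaries}
Write $g_k=g(x_k)$ and $s_k=\norm{w_k}$. Since $\ip{r_k}{w_k}=s_k^2$, convexity and smoothness give
\begin{equation}\label{eq:descent}
-\eta s_k^2\le\cL(x_{k+1},y_k)-\cL_k\le-(1-\he/2)\eta s_k^2 .
\end{equation}
The projection step gives
\begin{equation}\label{eq:proj}
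\sigma\ip{g_k}{y-y_k}\le\ip{y_k-y_{k-1}}{y-y_k}\qquad(y\in\cY).
\end{equation}
Strong convexity and the edge give
\begin{equation}\label{eq:pl}
\cL_k-\frac{s_k^2}{2\mu\theta}\le\min_{x\in\cX}\cL(x,y_k)\le\cL^* .
\end{equation}
Any round can serve as round $0$, so each estimate below also holds from a later starting round.

\paragraph{Stopped runs.}
Fix $K\ge1$ and $K'\in\{K,\infty\}$, and let $d=y_0-y_{-1}$. We modify the run and extend it to all $k\in\mathbb Z$. Set $(x_k,y_k)=(x_0,y_0)$ for $k\le0$ and $y_k=y_K$ for $k\ge K$. Call the learner in rounds $0\le k<K'$, and set $w_k=0$ in all other rounds. Thus $K'=\infty$ means that boosting continues with a frozen multiplier. For the modified run, put $v_k=y_k-y_{k-1}$ and
\begin{gather*}
A=\eta\sum_ks_k^2,\qquad B=\sum_k\ip{g_k}{v_k},\qquad P_q=\sum_k\ip{r_k}{x_k-x_{k+q}},\\
X_q=\sum_k\norm{x_{k+q}-x_k}^2,\qquad Y_q=\sum_k\norm{y_{k+q}-y_k}^2 .
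\end{gather*}
All sums converge absolutely. Indeed, $v_k=0$ unless $1\le k\le K$, and $A<\infty$ by \eqref{eq:descent}. Also $X_q\le q^2\eta A$, and $\norm{\Pi_\cX r_k}\le s_k/\sqrt\theta$ for $0\le k<K'$.

Let $\tilde v_k=d$ for $k\le0$ and $\tilde v_k=v_k$ for $k\ge1$. By \eqref{eq:proj},
\begin{equation}\label{eq:proj2}
\sigma\ip{g_k}{y_{k+l}-y_k}\le\ip{\tilde v_k}{y_{k+l}-y_k}\quad(k\in\mathbb Z,\ l\ge0),
\qquad\sum_k\norm{v_k}^2\le\sigma B .
\end{equation}
For $k\ge K$ both sides of the first inequality vanish.

\section{Auxiliary Lemmas}
\begin{lem}\label{lem:window}
For every $q\ge1$,
\[
\frac\mu2X_q+q(1-\he/2)A\le P_q+\sigma G^2\sum_{l=1}^{q-1}X_l+\frac{q^2\norm d^2}{2\sigma}.
\]
\end{lem}
\begin{proof}
For all $j$ and $k$,
\[
\cL(x_{k+1},y_j)-\cL(x_k,y_j)=\cL(x_{k+1},y_k)-\cL_k-\ip{g_{k+1}-g_k}{y_k-y_j}.
\]
Sum over $j\le k<j+q$. The left side becomes at least $\ip{r_j}{x_{j+q}-x_j}+\frac\mu2\norm{x_{j+q}-x_j}^2$. Apply \eqref{eq:descent} and sum over $j\in\mathbb Z$. This gives $\frac\mu2X_q+q(1-\he/2)A\le P_q-I$, where
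\[
I=\sum_j\sum_{k=j}^{j+q-1}\ip{g_{k+1}-g_k}{y_k-y_j}
=\sum_j\sum_{i=j+1}^{j+q-1}\ip{g_{j+q}-g_i}{v_i}
=\sum_{l=1}^{q-1}\sum_k\ip{g_{k+l}-g_k}{v_k}.
\]
Substitute $v_k=v_{k+l}-(v_{k+l}-v_k)$ to write $I=I_1-I_2$, and let $Z_l=\sum_k\norm{v_{k+l}-v_k}^2$. Young's inequality gives
\[
I_2=\sum_{l=1}^{q-1}\sum_k\ip{g_{k+l}-g_k}{v_{k+l}-v_k}\le\sum_{l=1}^{q-1}\Big(\frac{Z_l}{4\sigma}+\sigma G^2X_l\Big).
\]
Next, $I_1=(q-1)B-\sum_k\ip{g_k}{y_{k+q-1}-y_k}$. Since $\sum_k\ip{v_k}{v_k-v_{k+l}}=Z_l/2$, \eqref{eq:proj2} yields
\[
\sigma I_1\ge\sum_{l=1}^{q-1}\Big(\frac{Z_l}2-\ip d{y_l-y_0}\Big).
\]
As $v_k=0$ for $k\le0$, we have $\norm{y_l-y_0}^2\le l\sum_{i=1}^l\norm{v_i}^2\le lZ_l$. Hence $\ip d{y_l-y_0}\le Z_l/4+l\norm d^2$. The terms $Z_l$ cancel in the resulting lower bound on $I_1-I_2$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:greedy}
If the learner has defect $\delta$, then $\sqrt{1-\delta}\,P_q\le qA+q^2\eta s_0^2/4$.
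\end{lem}
\begin{proof}
We have $P_q=\eta\sum\ip{r_j}{w_k}$, summed over $0\le k<K'$ and $k-q<j\le k$. Since $w_k$ lies in a member of $\cS$,
\[
\sqrt{1-\delta}\,\ip{r_j}{w_k}\le\sqrt{1-\delta}\,\norm{r_j}_*s_k\le\tfrac12\big(s_{\max\{j,0\}}^2+s_k^2\big).
\]
Each $k$ and each $j$ occurs in at most $q$ pairs, and at most $q^2/2$ pairs have $j<0$.
\end{proof}

\begin{lem}\label{lem:long}
Suppose the learner is exact, $\he\le1/256$ and $\hs\le1/4$. Put $N=\lceil1/(4\hs)\rceil$, $\bar M=\lceil1/(64\hs\sqrt{\he})\rceil$ and $E=4\hs\he A+U_0$. For every integer $M\in[N,\bar M]$,
\begin{gather}
X_l\le8M^2E/\mu\qquad(1\le l\le M),\label{eq:X}\\
\tfrac56A+B\le\cL_0-\cL_{K'}+36\hs M^2U_0+\frac{4Y_M}{\sigma M^2},\label{eq:long}
\end{gather}
where $\cL_\infty=\lim_k\cL_k$ in the stopped run.
\end{lem}
\begin{proof}
Lemmas~\ref{lem:window} and~\ref{lem:greedy} give
$\frac\mu2X_q\le\frac12q\he A+\sigma G^2\sum_{l<q}X_l+\frac12q^2U_0$.
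Since $\sigma G^2(N-1)\le\mu/4$,
\[
\max_{q\le N}X_q\le\tfrac2\mu(N\he A+N^2U_0)\le2N^2E/\mu .
\]
The map $q\mapsto\sqrt{X_q}$ is subadditive and $\lceil M/N\rceil\le2M/N$, so \eqref{eq:X} follows.

For each $l$ we have $B=\sum_k\ip{g_k}{v_{k+l}}+\sum_k\ip{g_{k+l}-g_k}{v_{k+l}}$. Average over $1\le l\le M$ and use \eqref{eq:proj2}. Only indices $k>-M$ contribute, and $\sum_{k>-M}\norm{\tilde v_k}^2\le\sigma(B+MU_0)$. By Cauchy--Schwarz and \eqref{eq:X},
\[
B\le\sqrt{(B+MU_0)\frac{Y_M}{\sigma M^2}}+\sqrt{B\cdot8\hs M^2E}
\le\frac B2+\frac{MU_0}4+\frac{Y_M}{\sigma M^2}+8\hs M^2E .
\]
Since $1/(4\hs)\le M\le1/(32\hs\sqrt{\he})$, we obtain
\[
B-\frac A{16}\le18\hs M^2U_0+\frac{2Y_M}{\sigma M^2}.
\]
Finally, $\cL_{k+1}=\cL(x_{k+1},y_k)+\ip{g_{k+1}}{v_{k+1}}$, so \eqref{eq:descent} gives $\frac{511}{512}A-B\le\cL_0-\cL_{K'}$. Adding twice the last display proves \eqref{eq:long}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
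Take $K'=K$ and $\rho=1-(1-\delta)(1-\he)$, so that $\he\le\rho\le\min\{1,\he+\delta\}$. We split $P_q$ into two parts. Lemma~\ref{lem:greedy} gives
\[
(1-\rho)P_q\le(1-\delta/2)(1-\he)\,qA+q^2\eta s_0^2/4 .
\]
The edge and Young's inequality give
\[
\rho P_q\le\frac\mu4X_q+\frac{\rho^2}\mu\sum_{-q<k<K}\norm{\Pi_\cX r_k}^2
\le\frac\mu4X_q+\frac{\rho^2(A+qU_0)}{\mu\theta\eta}.
\]
Since $1-\he/2-(1-\delta/2)(1-\he)=\rho/2$, Lemma~\ref{lem:window} becomes
\[
\frac\mu4X_q+\frac{q\rho}2A\le\frac{\rho^2(A+qU_0)}{\mu\theta\eta}+\frac{q^2U_0}2+\sigma G^2\sum_{l<q}X_l .
\]
In this proof let $N=\lceil8\rho/(\mu\theta\eta)\rceil$. As $\rho\ge\mu\theta\eta$, we have $N\le9\rho/(\mu\theta\eta)$. Condition \eqref{eq:threshold} then gives $\sigma G^2N\le\mu/8$. Put $X=\max_{q\le N}X_q$ and $H=N\rho(A+NU_0)/8+N^2U_0/2$. For $q\le N$, the right side above is at most $H+\mu X/8$. Maximizing over $q$ gives $\mu X/8\le H$. Taking $q=N$ then gives $N\rho A/2\le2H$, and hence
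\[
A\le5NU_0/\rho\le45U_0/(\mu\theta\eta).
\]
Letting $K\to\infty$ proves the first bound.

We return to the original run. By \eqref{eq:pl} and strong convexity,
\[
\ip{g_k}{y^*-y_k}=\cL(x_k,y^*)-\cL_k\ge\frac\mu2\norm{x_k-x^*}^2-\frac{s_k^2}{2\mu\theta}.
\]
Together with \eqref{eq:proj} at $y=y^*$, this yields
\begin{equation}\label{eq:fejer}
\norm{y_k-y^*}^2+\norm{y_k-y_{k-1}}^2+\sigma\mu\norm{x_k-x^*}^2\le\norm{y_{k-1}-y^*}^2+\frac{\sigma s_k^2}{\mu\theta}.
\end{equation}
Summation proves the second bound. It also shows that $x_k\to x^*$, that $y_k-y_{k-1}\to0$, and that $(y_k)$ is bounded. A cluster point $\bar y$ satisfies $\bar y=\Pi_\cY(\bar y+\sigma g(x^*))$ and $\Pi_\cX\nabla_x\cL(x^*,\bar y)=0$. Thus $(x^*,\bar y)$ is a saddle point. Applying \eqref{eq:fejer} with $y^*=\bar y$ and using $\sum_ks_k^2<\infty$, we get $y_k\to\bar y$.\qed

\section{Proof of Theorem~\ref{thm:free}}
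Take $N$ and $\bar M$ from Lemma~\ref{lem:long}, and let $\Sigma=\sum_{k<K}U_k$. For $i\ge0$ put
\[
M_i=\min\{2^iN,\bar M\},\qquad b_i=\lceil72\hs4^iN^2\rceil\ge4^i .
\]
Cut the positive integers into consecutive blocks of lengths $b_1,b_2,\dots$. Let $p=\cO(\log(2K))$ be the number of blocks contained in $[1,K-1]$. For $1\le i\le p$, let $j_i$ minimize $U_k$ on block $i$. Set $j_0=0$ and $j_{p+1}=K$.

For $0\le i\le p$, apply \eqref{eq:long} with $M=M_i$ to the run that starts at $j_i$ and stops both updates at $j_{i+1}$. Add these inequalities. Their left sides sum to at least $\frac56(\Sigma-U_0)$, and the values of $\cL$ telescope to $\cL_0-\cL_K$. By the choice of $j_i$,
\[
\sum_{i=0}^p36\hs M_i^2U_{j_i}\le\cO(U_0/\hs)+\frac12\sum_{i=1}^pb_iU_{j_i}\le\cO(U_0/\hs)+\frac\Sigma2 .
\]
Run $i$ has length at most $b_i+b_{i+1}$. It therefore has $Y_{M_i}\le(b_i+b_{i+1}+M_i)R^2=\cO(\hs4^iN^2R^2)$, and
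\[
\frac{Y_{M_i}}{\sigma M_i^2}=\cO\Big(\frac{R^2G^2}\mu\cdot\frac{4^iN^2}{M_i^2}\Big).
\]
The last ratio is $1$ for $i=0$ and at most $1+\cO(\he\hs b_i)$ for $i\ge1$. Since $\sum_{i=1}^pb_i\le K$, rearranging proves the inequality.

For the final claim, $\he=\hs$ gives $U_k/\hs=\norm{r_k}_*^2/L+\mu\norm{e_k}^2/G^2$. Moreover, $\norm{r_0}_*\le\norm{r_0}$ and $\norm{e_0}\le\norm{g(x_0)}$. The function $\cL$ is bounded below over all scores and all $y\in\cY$. None of these bounds involves $\cS$.\qed

\section{Proof of Theorem~\ref{thm:rate}}
\paragraph{Summability.}
Take $K'=\infty$, $M=\bar M$ and $\omega=(\kappa\mu)^2/(GL)^2\le1$. Only $-M<k<K$ contribute to $Y_M$. For such $k$, visibility at $x_k$ gives
\[
\kappa\norm{y_{k+M}-y_k}\le\norm{\nabla_x\cL(x_k,y_{k+M})-r_k}_*
\le s_{k+M}+s_{\max\{k,0\}}+L\norm{x_{k+M}-x_k}.
\]
Hence $\kappa^2Y_M\le3(2A+MU_0)/\eta+3L^2X_M$. By \eqref{eq:X} and $M^{-2}\le4096\hs^2\he$,
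\[
\frac{4Y_M}{\sigma M^2}\le\cO\Big(\frac{\hs}\omega\Big)(A+MU_0)+\frac{96(4\hs\he A+U_0)}{\omega\hs}
\le\frac A6+\cO\Big(\frac{U_0}{\he\hs}\Big),
\]
provided that $\he,\hs\le c\,\omega$ with $c$ small enough. Substitution in \eqref{eq:long} yields
\begin{equation}\label{eq:sum}
\sum_{k\le K}U_k\le A+B+U_0\le\tfrac32\big(\cL_0-\min_{x\in\cX}\cL(x,y_K)\big)+\Gamma U_0 .
\end{equation}
This uses visibility only at $x_0,\dots,x_{K-1}$. Letting $K\to\infty$ proves the bound on $T_0$.

\paragraph{The optimality gap.}
In the original run, \eqref{eq:proj} gives
\[
\cL^*\le\Phi(x_k)\le\cL_k+R\sqrt{U_k/\sigma}.
\]
Since $U_k\to0$, this and \eqref{eq:pl} show that $\cL_k$ and $\min_{\cX}\cL(\cdot,y_k)$ both tend to $\cL^*=\Phi(x^*)$. By \eqref{eq:descent} and \eqref{eq:proj}, $\cL_{j+1}\ge\cL_j-U_j$. Thus $\cL_k-\cL^*\le T_k$, which proves the bound on the gap.

\paragraph{Rates.}
Start \eqref{eq:sum} at round $k$ and let $K\to\infty$:
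\begin{equation}\label{eq:tail}
T_k\le\tfrac32(\cL_k-\cL^*)+\Gamma U_k .
\end{equation}
By \eqref{eq:pl}, $T_k\le\Lambda U_k$. Therefore $T_{k+1}=T_k-U_k\le(1-1/\Lambda)T_k$, which is the linear rate.

For the other rate we may assume that $T_k>0$. Convexity gives
\[
\cL_k-\cL^*\le\ip{r_k}{x_k-x^*}\le s_k\Big(\norm{x_0-x^*}_\cS+\eta\sum_{j<k}s_j\Big).
\]
With $h_k=h+\frac32\sum_{j<k}\sqrt{U_j}$, inequality \eqref{eq:tail} implies $T_k\le h_k\sqrt{U_k}$. For $t=\sqrt{U_k}/h_k$ it follows that $T_{k+1}\le e^{-t}T_k$ and $h_{k+1}\le e^{3t/2}h_k$. So $h_k^2T_k^3$ is nonincreasing, and $U_k\ge T_k^5/(h^2T_0^3)$. Consequently
\[
T_{k+1}^{-4}\ge T_k^{-4}+4U_kT_k^{-5}\ge T_k^{-4}+\frac4{h^2T_0^3}.
\]
Summing over $k$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:sharp}}
\paragraph{The orbit.}
Choose $p\in[128\theta,256\theta]$ and a root of unity $\lambda$ such that
\[
|1-\lambda|^2=\frac{p\eta\sigma}{1-\eta/2}.
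\]
This is possible because the right side ranges over an interval in $(0,1]$. Let $T\ge3$ be the order of $\lambda$. Note that $p\le1/2$ and $p\eta/\sigma\le(\eta+\delta)/4$.

In orthonormal coordinates, let the score space be $\mathbb C\times\mathbb R^T$. Let $f(x)=\norm x^2/2$, let $g(x)$ be the first component of $x$, and let $\cY=\mathbb C$. Let $(\mathbf e_k)$ be the standard basis of $\mathbb R^T$, indexed modulo $T$. Put
\[
z_k=\frac{\eta\sqrt p}{|1-\lambda|}\lambda^k,\qquad b=\eta\sqrt{\frac{1-p}2},\qquad
x_k=(z_k,b\,\mathbf e_k),\qquad y_k=\frac{\sigma z_k}{1-\bar\lambda}.
\]
Then $y_k=y_{k-1}+\sigma g(x_k)$ and $r_k=(z_k+y_k,b\,\mathbf e_k)$. The vector $w_k=(x_k-x_{k+1})/\eta$ has norm $1$, and its first component has squared modulus $p$. The first component of $r_k$ is $\zeta$ times that of $w_k$, where
\[
\zeta=\frac\eta{1-\lambda}+\frac{\eta\sigma}{|1-\lambda|^2}.
\]
It follows that
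\[
\ip{r_j}{w_k}=p\operatorname{Re}(\zeta\lambda^{j-k})+\frac{(1-p)\eta}2\big(\mathbf 1(j\equiv k)-\mathbf 1(j\equiv k+1)\big).
\]
Since $\operatorname{Re}(1-\lambda)^{-1}=1/2$, we have $p\operatorname{Re}\zeta=1-(1-p)\eta/2$ and $(p\operatorname{Im}\zeta)^2\le p\eta/\sigma$. Thus $\ip{r_k}{w_k}=1$, so $w_k$ is the projection of $r_k$ onto the line $\mathbb Rw_k$. Also $\ip{r_{k+1}}{w_k}=1-\eta-p\eta\sigma/2\in(-1,1)$. For all other pairs,
\[
\ip{r_j}{w_k}^2\le p^2|\zeta|^2\le(1-\eta/4)^2+(\eta+\delta)/4<1+\delta .
\]

\paragraph{The learner.}
Consider the unit vectors $u$ whose first component has modulus $\sqrt p/8$. Each satisfies $|\ip u{r_k}|\le p|\zeta|/8+b<1$. For any unit vector $r$, aligning both components of $u$ with those of $r$ gives $\ip ur\ge\sqrt p/8$. By compactness, finitely many such $u$ suffice to give $\max_u\ip ur^2\ge p/128\ge\theta$ for all unit $r$.

Let $\cS$ consist of the lines spanned by these $u$ and by the $w_k$. On input $r_k$ the learner selects $\mathbb Rw_k$, and on any other input it selects a best line. Its gain is always at least that of every $u$, so it has edge $\theta$. At $r_k$ its gain is $1$ and the best gain is at most $1+\delta$, so it has defect $\delta$. The sequence $(x_k,y_k)$ is then an orbit of BDA with period $T$.\qed

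\section{Proof of Theorem~\ref{thm:cart}}
\paragraph{The data.}
Let the group $a\in\mathbb Z_3$ be uniform. Given $a$, let $z_i\in\{\pm1\}$, $i\in\mathbb Z_3$, be independent. Their means are $0$, $t$ and $3t$ when $a=i$, $a=i+1$ and $a=i+2$, respectively. Put $z_i'=z_i$ if $a=i$, and $z_i'=-z_i$ otherwise. The features are the $z_i$ and $z_i'$. For a small rational $t>0$, fixed below, this is the empirical law of a finite data set.

Let $V$ be the plane of centered functions of $a$, and write $\Pi=\Pi_V$. It lies in the span of the depth-two trees, since $z_iz_i'$ indicates group $i$. Its unit vectors are $\phi_\beta(a)=\sqrt2\cos(\beta-120^\circ a)$, and $\ip{\phi_\beta}{\phi_{\beta'}}=\cos(\beta-\beta')$. Let $\Omega$ be the rotation of $V$ with $\Omega\phi_\beta=\phi_{\beta-90^\circ}$. Take a nonzero response $b\in V$ and set
\[
f(x)=\tfrac12\norm{x-b}^2,\qquad g(x)=\Pi x,\qquad\cY=V\cong\mathbb R^2 .
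\]

\paragraph{CART turns the residual in a fixed direction.}
Consider the residual $\phi_\beta$, and put $\beta_i=\beta-120^\circ i$. All six features have the same variance, and
\[
\operatorname{Cov}(\phi_\beta,z_i')=-\operatorname{Cov}(\phi_\beta,z_i)=\frac{\sqrt2\,t}3\big(2\cos\beta_i+\sqrt3\sin\beta_i\big).
\]
The root gain of either feature is thus proportional to $\cos^2(\beta_i-\gamma)$, where $\gamma=\arctan(\sqrt3/2)\in(40^\circ,41^\circ)$. Modulo $180^\circ$, the three $\beta_i$ are $60^\circ$ apart. Every best root therefore has $\beta_i\in[\gamma-30^\circ,\gamma+30^\circ]\subset(10^\circ,71^\circ)$ modulo $180^\circ$.

Now let the root be $z_i$ or $z_i'$, with $\beta_i\in[10^\circ,71^\circ]$ modulo $180^\circ$. Let $t\to0$. In each child, the gain of the partner feature tends to $\frac12\cos^2\beta_i>0$, and all other gains tend to $0$. The fit of the resulting tree tends to $\cos\beta_i\cdot\phi_{120^\circ i}$. Its inner product with $\Omega\phi_\beta$ tends to $\sin\beta_i\cos\beta_i>1/6$. These limits are uniform in $\beta$.

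Fix $t$ so small that the partner always wins strictly and this inner product exceeds $1/7$. The strict inequalities hold on compact sets, so they persist under small perturbations of the residual. Hence there is $c_0>0$ with the following property. If $u\in V$ and $\norm x\le c_0\norm u$, every CART fit $w$ of $x+u$ satisfies $\ip w{\Omega u}\ge\norm u^2/8$. Since always $\norm w\le\norm x+\norm u$, there is $C_0$ such that
\begin{equation}\label{eq:torque}
\ip w{\Omega u}\ge\tfrac18\norm u^2-C_0\norm x^2\qquad\text{for all }x\text{ and all }u\in V .
\end{equation}

\paragraph{Divergence.}
Put $u_k=y_k-b$, so that $r_k=x_k+u_k$. One round maps $(x,u)$ to $x^+=x-\eta w$ and $u^+=u+\sigma\Pi x^+$. Define
\[
Q(x,u)=\ip x{\tfrac1{32}u-\Omega u}-\norm x^2\le2\norm{\Pi x}\norm u-\norm x^2\le\norm u^2 .
\]
Since $\Omega$ is skew, direct expansion gives
\[
Q^+-Q=\eta\ip w{\Omega u-\tfrac1{32}u+2x}-\eta^2\norm w^2+\tfrac\sigma{32}\norm{\Pi x^+}^2 .
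\]
Taking $C\ge256$ ensures $\eta\le1/256$. Use \eqref{eq:torque}, the bound $\norm{\Pi x^+}^2\ge\frac12\norm{\Pi x}^2-\eta^2\norm w^2$, and Young's inequality. For a constant $C_1$ we get
\[
Q^+-Q\ge\frac\eta{32}\norm u^2+\frac\sigma{64}\norm{\Pi x}^2-C_1\eta\norm x^2 .
\]
Let $\nu=\sqrt{\eta\sigma}/64$. Then $\nu Q\le(\eta\norm u^2+\sigma\norm{\Pi x}^2)/64-\nu\norm x^2$. If $\sigma\ge(64C_1)^2\eta$, it follows that
\[
Q^+\ge(1+\nu)Q+\eta\norm u^2/64 .
\]
Initially $Q=0$ and $u=-b\ne0$. So $Q$ is positive after one round and then grows exponentially. The same holds for $\norm{u_k}\ge\sqrt Q$. Since $y_k=\sigma\sum_{j\le k}g(x_j)$, both claims follow.\qed

\section{Proof of Theorem~\ref{thm:nonconvex}}
Write $x=(z,t)\in\mathbb C\times\mathbb R$, and let $\cS$ consist of the two factors. Let $\cY$ be the unit disc and
\[
f(z,t)=\tfrac14[1-|z|^2]_+^2+\sqrt{1+t^2},\qquad g(z,t)=z .
\]
Then $\Phi=f+|z|$. For $z\ne0$ its radial derivative is $1-|z|[1-|z|^2]_+>0$. Hence the origin is its only stationary point.

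Put $a=\min\{1,\sqrt{\eta/\sigma}\}$ and $b=1+\eta(1-a^2)$. Since $(b-1)^2\le\eta\sigma\le1$, there is $\lambda$ with $|\lambda|=1$ and $|b-\lambda|^2=\eta\sigma$. Define
\[
z_k=a\lambda^k,\qquad y_k=(b-\lambda)z_k/\eta .
\]
Then $|y_k|=\min\{1,\sqrt{\sigma/\eta}\}$, and
\[
y_{k-1}+\sigma z_k=\bar\lambda y_k+(b-\bar\lambda)y_k=by_k .
\]
Either $b=1$ or $|y_k|=1$, so this point projects to $y_k$. The first component of $r_k$ is $y_k-(1-a^2)z_k=(1-\lambda)z_k/\eta$. A step in the first factor therefore sends $z_k$ to $z_{k+1}$. It remains to check that the learner selects this factor.

If $\sigma\le\eta$, take $t=0$. The second factor has zero gain, the first has positive gain, and $|z_k|=1$.

If $\sigma>\eta$, take $t=1/2$, so that the second factor has gain $1/5$. Since $|b-\lambda|^2=(b-1)^2+b|1-\lambda|^2$, the first factor has gain
\[
\frac{|1-\lambda|^2a^2}{\eta^2}=\frac{1-a^2(1-a^2)^2}b\ge\frac{23}{54}>\frac15 .
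\]
Thus $t$ never changes. In both cases $1/2\le\norm{x_k}\le2$ for every $k$.\qed

\section{Proofs of Corollaries~\ref{cor:npc} and~\ref{cor:fair}}
\begin{proof}[Proof of Corollary~\ref{cor:npc}]
Hidden constants here depend only on $\mu,\underline\pi,J,R_0$ and $\alpha$.

We first bound the visibility. Let $p_{jl}$ be the mean predicted probability of class $l$ on the samples of class $j$. Jensen's inequality and the Lipschitz bound on the loss give
\[
p_{jl}\ge p:=J^{-1}\exp\big(-\sqrt{2/\underline\pi}\,\norm x\big).
\]
As $m<J$, the matrix $W=(p_{jl})_{j,l\le m}$ has row sums at most $1-p$. The derivative of $g_j$ under a constant shift of the score of class $l$ is $p_{jl}-\mathbf 1(j=l)$. Testing with constant scores gives
\begin{equation}\label{eq:vis}
\Big\Vert\sum_jv_j\nabla g_j(x)\Big\Vert_*\ge\frac{\norm{v-W^\top v}_1}{\sqrt m}\ge\frac p{\sqrt m}\norm v .
\end{equation}

We next bound the iterates, using $\cL(x,y)\ge\frac\mu2\norm x^2-\cO(1)$. Let $\tau\le1/256$ and $\ell=\log(1/\tau)$. Apply Theorem~\ref{thm:free} for each $K\le\lceil\tau^{-2}\rceil$. It provides a round $j<\lceil\tau^{-2}\rceil$ with $U_j=\cO(\tau^2\ell)$ and $\cL_j=\cO(\ell)$. Hence
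\[
\Xi:=\tfrac32(\cL_j-\inf\cL)+\Gamma U_j=\cO(\ell).
\]
We claim that $\cL_k\le\cL_j+\Xi$ for all $k\ge j$. Suppose this holds for $j\le k<K$. Those iterates have norm $\cO(\sqrt\ell)$. By \eqref{eq:vis}, the constraints are $\kappa$-visible there with $\kappa=\exp(-\cO(\sqrt\ell))$. Choose $\tau=e^{-\ell}$ so small that $\tau\le c\,(\kappa\mu)^2/(GL)^2$; this choice does not depend on $K$. Inequality \eqref{eq:sum}, started at round $j$, now gives $B\le\Xi$. By \eqref{eq:descent}, $\cL_K\le\cL_j+B$, which proves the claim.

With this $\tau$ fixed, Theorem~\ref{thm:rate} applies from round $j=\cO(1)$ on. We have $T_j=\cO(1)$ and $\norm{x_j-x^*}_\cS\le\norm{x^*}_\cS+\cO(1)$. The bounds $U_k\le T_k$ and $\min_{K\le k<2K}U_k\le T_K/K$ give $\Phi(x_k)-\Phi(x^*)\le\varepsilon$ after the stated numbers of rounds.

Finally, $\Phi=f+R_0\sum_j[g_j]_+$ and $\Phi(x^*)=f(x^*)$. The assumed multiplier gives $f(x)+(R_0-1)\sum_j[g_j(x)]_+\ge f(x^*)$ on $\cX$. So a gap of at most $\varepsilon$ in $\Phi$ implies $\varepsilon$-optimality.
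\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
On $\cY$ the weights are nonnegative and satisfy $\sum_j\pi_jc_j(y)=1$, so each is at most $1/\underline\pi$. This gives strong convexity and the value of $L$. The map $(\xi_j)_j$ is $\sqrt{2/\underline\pi}$-Lipschitz, and taking all pairwise differences has operator norm at most $\sqrt{2D}$. This gives $G$.

Let $(x^*,y^*)$ be the KKT pair. Since $\cL(\cdot,y^*)$ is strongly convex, $x^*$ is its unique minimizer on $\cX$. By feasibility and complementarity, $y^*$ maximizes $\cL(x^*,\cdot)$ on $\cY$. Thus Assumption~\ref{asm} holds. Every other feasible $x$ satisfies $f(x)\ge\cL(x,y^*)>\cL(x^*,y^*)=f(x^*)$. Hence the limit $x^*$ in Theorem~\ref{thm:main} is the global solution.
\end{proof}

\end{document}
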